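# A strong approximation for the rank-based estimator of the spectral measure of a bivariate extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einmahl, de Haan and Piterbarg estimated the spectral measure of a bivariate extreme value distribution from the ranks of $n$ independent observations, using the $k$ largest in each coordinate, and proved a functional central limit theorem. We obtain the rate in that theorem. We assume that the spectral measure has a positive density satisfying a Lipschitz and a tail condition, and that the rescaled tail of the copula converges in total variation at a polynomial rate $\alpha$. The normalised estimation error can then be coupled with its Gaussian limit at uniform distance $O\{(\log k)^c/\sqrt k+\sqrt k\,(k/n)^\alpha\}$. The first term is optimal up to the logarithm, and the second accounts for the bias. One Wiener process serves for all thresholds up to $k$. The proof replaces the usual linearisation by a martingale representation in which the ranks are predictable.

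*AMS subject classifications.* Primary 62G32, 60F17; secondary 62G30, 60G70, 60G42.
*Key words and phrases.* Martingale, multivariate extremes, ranks, rate of convergence, spectral measure, strong approximation.

## 1 Introduction

Inference on the dependence between extremes uses only a small part of the sample. It therefore matters how quickly the estimators approach their limit laws. We study this question for the rank-based estimator of the spectral measure.

Let $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,n$, be i.i.d. with continuous marginal distribution functions $F_1,F_2$, and let $P$ be the law of $(X_i,Y_i)=(1-F_1(\mathcal X_i),1-F_2(\mathcal Y_i))$. In the domain of attraction of an extreme value distribution,

$$\tau^{-1}P(\tau\,\cdot)\to\Lambda\qquad(\tau\downarrow0)\tag{1}$$

vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$; see de Haan and Resnick (1977). The measure $\Lambda$ is homogeneous of degree one and has Lebesgue marginals. It is determined by the spectral measure, whose distribution function is

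$$\Phi(\theta)=\Lambda(C_\theta),\qquad C_\theta=\{(x,y):x\wedge y\le1,\ y\le x\tan\theta\},\quad\theta\in[0,\pi/2].$$

With $R_i$ and $R_i'$ the ranks of $X_i$ and $Y_i$, the estimator is

$$\hat\Phi_k(\theta)=\frac1k\sum_{i=1}^n1\{R_i\wedge R_i'\le k,\ R_i'\le R_i\tan\theta\}.\tag{2}$$

Einmahl, de Haan and Piterbarg (2001) proved that $\sqrt k(\hat\Phi_k-\Phi)$ converges weakly to a Gaussian process if $\Lambda$ has a continuous density and the bias is negligible. Einmahl and Segers (2009) admitted other norms and atoms at the endpoints. Lhaut and Segers (2023) gave a linear expansion with remainder $o_P(1)$. Clémençon et al. (2023) proved concentration bounds in any dimension. None of these results gives a rate for the Gaussian approximation.

The closest quantitative results concern related statistics. Bouzebda and Zari (2011) give strong approximations for the empirical copula. Bücher et al. (2026) linearise the empirical stable tail dependence function, whose value at $(1,1)$ is essentially $\hat\Phi_k(\pi/2)$, with error $k^{-1/4}(\log k)^{3/4}$ apart from bias. The exponent $1/4$ is the one to expect from linearisation, as in Kiefer (1967): ranking moves about $\sqrt k$ points across a boundary, and their number fluctuates by about $k^{1/4}$.

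We show that the Gaussian approximation is much more accurate. Suppose that $\Phi$ has a positive, sufficiently regular density and that (1) holds in total variation at rate $\tau^\alpha$ (Conditions 1 and 2 below). Then the error is at most of order

$$a_{n,k}=\frac{(\log k)^c}{\sqrt k}+\sqrt k\Big(\frac kn\Big)^\alpha ,$$

and no coupling does better than $1/(2\sqrt k)$. Up to logarithms and bias, this is the rate of Komlós, Major and Tusnády (1975) for $k$ independent angles. The approximation also holds jointly for all thresholds up to $k$. Our conditions are stronger than those needed for weak convergence alone, and we treat only the bivariate estimator (2).

The main device is to uncover the data towards the origin along the diagonal of the rank plot. Both ranks of a point are then known as soon as the point is fully visible, and the angles so produced have nearly constant intensity. We couple the resulting martingale with a Wiener process and express the effect of the unknown marginals through the same martingale.

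Several tools have earlier sources. Lemma 1 combines Lindeberg replacement with a Gaussian future, as in Bolthausen (1982), with the innovation process of filtering theory. The latter underlies the stochastic localisation used for normal approximation by Eldan, Mikulincer and Zhai (2020) and the parallel coupling of Klartag and Lehec (2025). Estimate (12) is an adapted analogue of the theorem of Tusnády (1977). The operator $D$ is a planar version of the transform of Efron and Johnstone (1990), and the bisection argument in A.5 is that of Young (1936).

Section 2 states the results and Section 3 proves the main theorem. Section 4 applies it to a test and to histograms.

## 2 Main Results

We impose two conditions, with constants $\alpha\in(0,1]$, $\beta\ge0$ and $C_0<\infty$.

**Condition 1** *The measure $\Lambda$ is concentrated on $(0,\infty)^2$ and has density $\lambda(x,y)=\varphi(\log(y/x))/(x\vee y)$, where $\varphi$ is positive and locally Lipschitz, and*

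$$\varphi(s)\le C_0e^{-\alpha|s|},\qquad|\varphi'(s)|\le C_0(1+|s|)^\beta\varphi(s)\quad\text{a.e.}$$

**Condition 2** *For $0<\tau\le1$ and all Borel sets $A\subset\{x\wedge y\le1\}$,*

$$|\tau^{-1}P(\tau A)-\Lambda(A)|\le C_0\tau^\alpha .$$

The function $\varphi$ is the spectral density in the variable $t=\log\tan\theta$, that is, $\Phi(\theta)=\Psi(t):=\int_{-\infty}^t\varphi$. Throughout, $t$ and $\theta$ are related in this way.

Condition 1 holds for the logistic and Hüsler–Reiss models, apart from independence and complete dependence. Condition 2 is a polynomial version of the $L^1$ condition of Einmahl and Segers (2009). By their Example 5.1, the Cauchy distribution on the positive quadrant satisfies both conditions with $\alpha=1$.

Let $W$ be a Wiener process with control measure $\Lambda$, so that $\mathrm EW(A)W(A')=\Lambda(A\cap A')$. Put $W_1(u)=W(\{x\le u\})$, $W_2(u)=W(\{y\le u\})$ and

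$$\begin{aligned}G(l,\theta)={}&W(lC_\theta)+\int_0^{1\vee\cot\theta}\lambda(x,x\tan\theta)\{W_1(lx)\tan\theta-W_2(lx\tan\theta)\}\,dx\\&-W_2(l)\int_{1\vee\cot\theta}^\infty\lambda(x,1)\,dx-W_1(l)\int_1^{1\vee\tan\theta}\lambda(1,y)\,dy .\end{aligned}\tag{3}$$

The first integral is read as $0$ at $\theta=0$ and $\theta=\pi/2$. The process $G(1,\cdot)$ is the limit found by Einmahl, de Haan and Piterbarg. It has continuous paths, and $l^{-1/2}G(l,\cdot)$ has the same law for every $l$.

We first record what no coupling can achieve.

**Proposition 1** *Under Condition 1, every joint construction of the sample and $W$ satisfies $\sup_\theta|k(\hat\Phi_k(\theta)-\Phi(\theta))-G(k,\theta)|\ge1/2$ a.s.*

**Proof.** The function $k\hat\Phi_k$ has a jump of size at least one, whereas $\Phi$ and $G(k,\cdot)$ are continuous. □

**Theorem 1** *Assume Conditions 1 and 2. There are constants $c$, $C$ and $C_\gamma$ $(\gamma>0)$ with the following property. For all integers $2\le k\le n$, the sample and $W$ can be constructed on one probability space so that, for every $\gamma>0$,*

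$$\mathrm P\Big\{\max_{1\le l\le k}\ \sup_{0\le\theta\le\pi/2}\big|l(\hat\Phi_l(\theta)-\Phi(\theta))-G(l,\theta)\big|>C\big((\log k)^c+k(k/n)^\alpha\big)\Big\}\le C_\gamma k^{-\gamma}.\tag{4}$$

Consequently the Prokhorov distance, for the supremum norm, between the laws of $\sqrt k(\hat\Phi_k-\Phi)$ and $G(1,\cdot)$ lies between $1/(2\sqrt k)$ and a constant times $a_{n,k}$. It tends to zero if $k\to\infty$ and $k=o(n^{2\alpha/(1+2\alpha)})$. For $k=O(n^{\alpha/(1+\alpha)})$ the two bounds agree up to a power of $\log k$. We have not tried to optimise $c$.

## 3 Proof of Theorem 1

We may take $k$ large. Below, $C$ is a constant and $L$ is a power of $\log k$. Both may change from place to place. Put

$$T=(\log k)^3,\qquad\mathcal T=\{t\in k^{-1}\mathbb Z:|t|\le\alpha^{-1}\log k\}.$$

Let $J$ be the least power of two exceeding $\exp\{(\log k)^2\}$. Let $j_0$ be a power of two of the order of a large power of $\log k$, chosen so that the relative errors $L/\sqrt j$ of A.1 and A.2 are small for $j\ge j_0$.

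Outside Lemma 1, bounds on random quantities are meant simultaneously for all indices involved and *with high probability*, that is, off an event of probability $O(k^{-\gamma})$ for every $\gamma$. We use the inequalities of Bernstein, Azuma and Freedman, and Gaussian tail bounds, with exceptional probability $e^{-T^2}$. This costs a factor $L$ and permits union bounds over $e^{O(T)}$ events. The *mirror image* of a statement is obtained by interchanging $x$ and $y$, which replaces $\varphi(s)$ by $\varphi(-s)$.

### A.

We first replace the sample by a Poisson process $N$ with intensity $\Lambda$.

### A.1.

Let $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$ be the ordered abscissae and ordinates of $N$. Each sequence is a Poisson process of unit rate. We call $s=\log(y/x)$ the slope of $(x,y)$, and write $s_i$ for the slope of the point with abscissa $x_i$. The $s_i$ are i.i.d. and independent of the abscissae, with density $\kappa(s)=\varphi(s)e^{s\wedge0}$.

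Let $K$ be their distribution function and put $q=\kappa/K$. By Condition 1, $\kappa$ varies by a bounded factor on $[s-(1+|s|)^{-\beta},s]$, so $q\le C(1+|s|)^\beta$. Hence

$$\kappa(s)+K(s)\le Ce^s,\qquad q+|\kappa'/\kappa|+|q'/q|+|\log K|\le C(1+|s|)^{\beta+1}.\tag{5}$$

The last bound is at most $L$ for $|s|\le4T$. Since $\kappa$ has bounded variation, comparison with an integral gives, for intervals $I\subset(-\infty,0]$,

$$\sum_{i:\,\log(j/i)\in I}\kappa(\log(j/i))=j\int_I\varphi+O(1).\tag{6}$$

The expected number of points with $x\wedge y\le2J$ and $|s|>T$ is at most $CJe^{-\alpha T}$. So

$$\text{every point with }x\wedge y\le2J\text{ has }|s|\le T.\tag{7}$$

Bernstein's inequality gives $|x_i-x_{i'}-(i-i')|\le L\sqrt{i-i'}$ for $0\le i'<i\le e^{4T}$, where $x_0=0$. Therefore $\delta_i=\log(x_i/i)$ satisfies

$$|\delta_i|\le L/\sqrt i,\qquad|\delta_i-\delta_{i'}|\le L\sqrt{i-i'}/i'\qquad(j_0\le i'\le i\le e^{4T}).\tag{8}$$

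The same holds for $\delta_j'=\log(y_j/j)$.

### A.2.

We now define the filtration. Given a corner $(\xi,\eta)$, hide every abscissa smaller than $\xi$ and every ordinate smaller than $\eta$. Call a point a *right point* if only its ordinate is hidden, an *upper point* if only its abscissa is hidden, and a *box point* if both are. Let $\mathcal G(\xi,\eta)$ be generated by the visible coordinates of each point and the number of box points.

Given $\mathcal G(\xi,\eta)$, the hidden parts of different points are independent. The ordinate of a right point with abscissa $x$ has distribution function $K(\log(y/x))/K(\log(\eta/x))$, and the mirror image holds for upper points. Box points have law $\Lambda/V(\xi,\eta)$ on the box, where $V(\xi,\eta)=\Lambda([0,\xi]\times[0,\eta])$.

Start at $(x_{J+1},y_{J+1})$ and perform steps $j=J,J-1,\dots,1$. The first half of step $j$ lowers $\eta$ from $y_{j+1}$ to $y_j$. The second half lowers $\xi$ from $x_{j+1}$ to $x_j$. Each of these corners is determined by what it leaves visible. The conditional description above therefore remains valid there, as one sees by rounding the corner down to a fine grid.

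Each half-step uncovers one coordinate and receives a *mark* in $\mathbb S=(-\infty,0]\cup\{1\}$. The mark is $1$ if the point was a box point. Otherwise it is $\log(j/i)$, where $i$ is the rank of the coordinate that was already visible.

Let $\mu^-$ be the probability measure on $\mathbb S$ with density $\varphi$ on $(-\infty,0]$ and mass $1-\Psi(0)=\partial_2V(1,1)$ at $1$. Let $\mu^+$ be its mirror image. The signs $-$ and $+$ refer to first and second halves. We give the arguments for first halves and often omit the sign.

As $\eta$ decreases, a right point with abscissa $x$ is uncovered at rate $q(\log(\eta/x))/\eta$, and a box point at rate $(\partial_2V/V)(\xi,\eta)$. Let $\nu(I)$ be the total rate of the points whose mark would lie in $I$. We claim that throughout all steps $j>j_0$, and for all intervals $I$,

$$|\nu(I)-\mu(I)|\le L\big(\sqrt{\mu(I)/j}+1/j\big).\tag{9}$$

By (7), marks below $-2T$ have rate zero, and their $\mu$-mass is less than $1/J$. For $I\subset[-2T,0)$,

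$$\eta\,\nu(I)=\sum_{i:\,\log(j/i)\in I}q(\log(\eta/x_i))\,1\{s_i<\log(\eta/x_i)\}.$$

For fixed $\eta$, and given the abscissae, the terms are independent, lie in $[0,L]$, and have means $\kappa(\log(\eta/x_i))$. If $\eta=j+O(L\sqrt j)$, then by (5), (6) and (8) these means add up to $(1+O(L/\sqrt j))j\mu(I)+O(1)$.

Apply Bernstein's inequality to all ranges of $i$ and all $\eta$ in a geometric grid of ratio $1+1/J$. Between grid points the indicators are monotone and the weights change by a factor $1+O(L/J)$. This proves (9) for such $I$. Finally, the number of box points is $N([0,j]^2)+O(L\sqrt j)=jV(1,1)+O(L\sqrt j)$, which gives (9) for $I=\{1\}$.

The normalised measure $p=\nu/\nu(\mathbb S)$ also satisfies (9). Parametrise a half-step by its accumulated total rate $\tau$. Given the past, the path $(p_\tau)$ is known, and the duration $\tau_*$ and the mark $\omega$ have joint law $e^{-\tau}d\tau\,p_\tau(d\omega)$. Hence

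$$M_j(I)=1\{\omega\in I\}-\int_0^{\tau_*}p_\tau(I)\,d\tau$$

is a martingale difference.

Before using a martingale estimate we make three modifications. We stop the contribution of each half-step at $\tau=T$. For $j>j_0$, whenever $p_\tau$ violates (9), we replace it by $\mu$ and redraw from $\mu$ a mark occurring at that time. We also truncate integrands at their stated bounds. These changes preserve the martingale property and, with high probability, alter nothing.

In particular $p(I)\le2\mu(I)+L/j$. For deterministic intervals $I_j$, Freedman's inequality gives

$$\#\{j\le k:\omega_j^\pm\in I_j\}\le L+C\sum_{j\le k}\mu^\pm(I_j).\tag{10}$$

### A.3.

Next we couple the martingale with a Wiener process. We write $e_1,\dots,e_d$ for the unit vectors of $\mathbb R^d$.

**Lemma 1** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences in $\mathbb R^d$ for a filtration $(\mathcal H_i)$, with conditional covariance matrices $\Sigma_i$. Let $\sigma_1,\dots,\sigma_d\in(0,1]$, and let $H\ge\log(md)$ exceed a suitable absolute constant. Suppose that, a.s. for all $i$ and $a$,*

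$$\|\zeta_i\|_1\le H,\qquad\mathrm E(|\zeta_{ia}|\mid\mathcal H_{i-1})\le H\sigma_a^2,\qquad\|\Sigma_ie_a-\sigma_a^2e_a\|_2\le H\sigma_a/\sqrt m .$$

*From $\mathcal H_m$ and independent auxiliary variables one can construct a standard Brownian motion $B$ in $\mathbb R^d$, independent of $\mathcal H_0$, such that with probability at least $1-e^{-H}$*

$$\max_{i,a}\Big|\sum_{h\le i}\zeta_{ha}-B_a(\sigma_a^2i)\Big|\le CH^6,$$

*where $C$ is absolute.*

**Proof.** We construct standard Brownian motions $b_m,b_{m-1},\dots,b_0$ in $\mathbb R^d$, with $b_i$ independent of $\mathcal H_i$. Take $b_m$ auxiliary.

Suppose $b_i$ has been constructed. Work conditionally on $\mathcal H_{i-1}$ and put $X(v)=v\zeta_i+b_i(v)$. By Bayes' formula, the conditional mean of $\zeta_i$ given $(X(w))_{w\le v}$ is $\psi(v,X(v))$, where

$$\psi(v,x)=\frac{\mathrm E\,\zeta_i\exp(\langle\zeta_i,x\rangle-v\|\zeta_i\|_2^2/2)}{\mathrm E\exp(\langle\zeta_i,x\rangle-v\|\zeta_i\|_2^2/2)} .$$

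By Lévy's theorem, $\tilde b(v)=X(v)-\int_0^v\psi(w,X(w))\,dw$ is a standard Brownian motion. Define

$$b_{i-1,a}\Big(\frac v{1+\sigma_a^2v}\Big)=\int_0^v\frac{d\tilde b_a(w)}{1+\sigma_a^2w},\qquad0\le v\le1,$$

and continue each coordinate with independent Brownian increments. Conditionally on $\mathcal H_{i-1}$ this is a standard Brownian motion. It is therefore independent of $\mathcal H_{i-1}$.

Let $g_i(u)=ub_i(1/u)$, again a Brownian motion. The product rule applied to $X_a(w)/(1+\sigma_a^2w)$ gives, for $u\ge1$,

$$\zeta_{ia}+g_{ia}(u)-g_{i-1,a}(u+\sigma_a^2)=(u+\sigma_a^2)\int_0^{1/u}\Big\{\psi_a(w,X(w))-\frac{\sigma_a^2X_a(w)}{1+\sigma_a^2w}\Big\}\frac{dw}{1+\sigma_a^2w}.\tag{11}$$

Put $z_{ia}=\Sigma_ie_a-\sigma_a^2e_a$, which is independent of $b_i$. By the reflection principle and a union bound over dyadic $v$, with probability at least $1-e^{-H}$,

$$\sup_{w\le v}|b_{ia}(w)|\le H\sqrt v,\qquad\sup_{w\le v}|\langle z_{ia},b_i(w)\rangle|\le H\sqrt v\,\|z_{ia}\|_2$$

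for all $i$, $a$ and $(H^4+m)^{-1}\le v\le H^{-4}$.

On this event $\|X(w)\|_\infty\le2H\sqrt v$ for $w\le v$. At $x=X(w)$, the exponential in the definition of $\psi(w,x)$ equals $1+\langle\zeta,x\rangle+O(H^4v)$, uniformly over the possible values $\zeta$ of $\zeta_i$. Since $\zeta_i$ is centred,

$$\psi_a(w,X(w))=(\Sigma_iX(w))_a+O(H^5\sigma_a^2v)=\sigma_a^2X_a(w)+O\big(H^5\sigma_a^2v+H^2\sigma_a\sqrt{v/m}\big).$$

Thus (11) is $O(H^5\sigma_a^2/u+H^2\sigma_a/\sqrt{mu})$ for $H^4\le u\le H^4+m$.

Use this at the indices $h=1,\dots,i$, with $u=H^4+\sigma_a^2(i-h)\ge\sigma_a^2(i-h+1)$. The sum telescopes to

$$\sum_{h\le i}\zeta_{ha}=g_{0a}(H^4+\sigma_a^2i)-g_{ia}(H^4)+O(H^6).$$

As $|g_{ia}(H^4)|\le H^3$ for all $i$, we can take $B(u)=g_0(H^4+u)-g_0(H^4)$. □

Define signed measures $M^\pm(dr,ds)=dr\,M^\pm_{\lceil r\rceil}(ds)$. We show that there are independent Wiener processes $B^\pm$ on $(0,\infty)\times\mathbb S$, with control measures $dr\,\mu^\pm(ds)$, such that

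$$|M^\pm(Q)-B^\pm(Q)|\le L\quad\text{for all rectangles }Q\subset(0,J]\times\mathbb S.\tag{12}$$

Map $\mathbb S$ to $[0,1]$ by the distribution function of $\mu$, spreading the atom uniformly with an auxiliary variable. Then $p$ satisfies (9) with Lebesgue measure in place of $\mu$.

Consider the steps $m<j\le2m$, where $m\in[j_0,J)$ is a power of two. Let $h_I$ run through the constant function (with $I=[0,1]$) and the $\pm1$-valued Haar functions of the dyadic intervals with $|I|>1/m$. Attach to step $j$ the vector of all $M_j^-(h_I)$ and $M_j^+(h_I)$, and put $\sigma_I^2=|I|$.

There are $O(\log m)$ levels of intervals, so this vector has $\ell^1$-norm at most $L$. By (9), the conditional mean of $|M_j(h_I)|$ is at most $L|I|$. The two halves are conditionally uncorrelated. Within a half, the covariances given its past are $\int_0^Te^{-\tau}p_\tau(h_Ih_{I'})\,d\tau$.

The product $h_Ih_{I'}$ is zero, an indicator, or plus or minus the Haar function of the smaller interval. By (9), each covariance therefore differs from $\int h_Ih_{I'}$ by at most $L\sqrt{|I\cap I'|/m}$. The squares of these differences in row $I$ add up to at most $L|I|/m$. So Lemma 1 applies with $H=L$.

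Treat the blocks of steps in their order of occurrence, adding the auxiliary variables to the filtration. The resulting Brownian motions are independent. Take their increments as the integrals of $1_{(j-1,j]}(r)h_I$ against $B^\pm$, and complete $B^\pm$ with independent Gaussian variables.

The indicator of an interval with endpoints in $m^{-1}\mathbb Z$ is a combination of $O(\log m)$ functions $h_I$ with bounded coefficients. Rounding to such endpoints, and rounding $r$ to integers, changes $M$ by at most $L$, by (9) and Freedman's inequality. It changes $B$ by at most $L$, by the maximal inequality for the Brownian sheet. There are at most $\log_2J$ blocks, and the range $r\le j_0$ contributes at most $L$. This proves (12).

### A.4.

We now construct $W$ and approximate two kinds of linear statistics. For a function $f$, let $f^{\rm R}(x,y)$, $f^{\rm U}(x,y)$ and $f^{\rm B}(x,y)$ be its means over $\{x\}\times(0,y)$, $(0,x)\times\{y\}$ and $(0,x)\times(0,y)$, under the conditional laws of A.2. Then

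$$y\,\partial_2f^{\rm R}=q(s)(f-f^{\rm R}),\qquad y\,\partial_2f^{\rm B}=\frac{y\,\partial_2V}V(f^{\rm U}-f^{\rm B}),\tag{13}$$

and $y\,\partial_2V\le V$ by homogeneity. Put

$$D^-f(r,s)=(f-f^{\rm R})(re^{-s},r)\quad(s\le0),\qquad D^-f(r,1)=(f^{\rm U}-f^{\rm B})(r,r),$$

and let $D^+f$ be the mirror image. We write $Df$ for the pair, $B(Df)=B^-(D^-f)+B^+(D^+f)$, and likewise $M(Df)$. Norms refer to the control measures of $B^\pm$.

As $r$ decreases, $\mathrm E(N(f)\mid\mathcal G(r,r))$ is a martingale. For bounded $f$ with compact support it has locally finite variation. Its jumps are the values $D^\pm f(r,s)$, and they occur with mean intensity $dr\,\mu^\pm(ds)$. Summing the squared jumps gives

$$\|1_{\{r>u\}}Df\|^2=\operatorname{Var}\mathrm E(N(f)\mid\mathcal G(u,u))\le\Lambda(f^21_{\{x\vee y\ge u\}})+\frac{\Lambda(|f|)^2}{V(u,u)}.\tag{14}$$

The inequality is Jensen's, and it also shows that the martingale starts from a constant at $r=\infty$. By approximation, (14) extends to $L^1(\Lambda)\cap L^2(\Lambda)$. Letting $u\downarrow0$ gives $\|Df\|^2=\Lambda(f^2)$. Hence

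$$W(f):=B(Df)$$

defines a Wiener process with control measure $\Lambda$. This is the process in Theorem 1.

Consider the following pairs $(f,u)$.

(a) $u=j_0$ and $f=f_{l,t}$, where $l\le k$, $t\in\mathcal T$, $t\le0$ and
$$f_{l,t}(x,y)=[\log K(t\wedge\log(l/x))-\log K(s)]_+ .$$

(b) $u=l$ and $f=1\{y\le w\}$, where $j_0\le l\le k^{2+1/\alpha}$ and $w=l-L\sqrt l$, with $L$ chosen from A.1 so that $w<y_{l+1}$.

Let $\Gamma_j$ be the conditional expectation of $N(f)$ at the start of step $j$. We claim that in both cases

$$\Gamma_u-\Lambda(f)=B(1_{\{r>u\}}Df)+O(L).\tag{15}$$

*The initial value.* The function $f$ vanishes for $y>k^{2+1/\alpha}$ and is at most $C(1+|s|)^{\beta+1}$. So the right side of (14), evaluated at $J/2$, is at most $J^{-\alpha/2}$. On the event $x_{J+1}\wedge y_{J+1}\ge J/2$, the initial information is contained in $\mathcal G(J/2,J/2)$. There are only $k^{O(1)}$ functions $f$, so the inequalities of Jensen and Chebyshev give $|\Gamma_J-\Lambda(f)|\le1$.

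*Passage to ranks.* On the region $|s|\le3T$, $x\le e^{4T}$, restricted to $y>w$ in case (b), the functions $f,f^{\rm R},f^{\rm U},f^{\rm B}$ are bounded by $L$ and are $L$-Lipschitz in $(\log x,\log y)$.

Indeed, in case (a) all four are at most $1-\log K(s)$. Along rays, $f$ is $L$-Lipschitz in the logarithmic radius for $x\le e^{4T}$, and the three means inherit this by homogeneity. In a second direction the derivatives are bounded by (5), (13) and their mirror images. In case (b) we have $f=f^{\rm U}=0$, $f^{\rm R}=K(\log(w/x))/K(s)$ and $f^{\rm B}=V(x,w)/V(x,y)$, and the assertion follows by differentiation.

By (13), the first half of step $j$ changes the conditional expectation of $N(f)$ by

$$g(\tau_*,\omega)-\int_0^{\tau_*}p_\tau(g(\tau,\cdot))\,d\tau .$$

Here $g$ equals $(f-f^{\rm R})(x_i,\eta)$ at the mark $\log(j/i)$ and $(f^{\rm U}-f^{\rm B})(\xi,\eta)$ at the mark $1$. By (7), (8) and the Lipschitz property, $g$ differs from $\int_{j-1}^jD^-f(r,\cdot)\,dr$ by at most $L/\sqrt j$ on the support of $p_\tau$. Second halves are the same. Since $\sum_{j\le J}1/j\le L$, Azuma's inequality gives

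$$\Gamma_u-\Gamma_J=M(1_{\{u<r\le J\}}Df)+O(L).$$

*Passage to $B$.* At the mark $1$, the functions $D^\pm f$ are bounded by $L$ and have variation at most $L$ on $(u,J]$. For $s\le0$, direct integration gives

$$D^+f(r,s)=0,\qquad D^-f(r,s)=-K(s\wedge t\wedge(s-v))/K(s).\tag{16}$$

Here $v=\log(r/l)$ in case (a), while $t=0$ and $v=\log(r/w)$ in case (b). The $v$-derivative of $D^-f$ is $1\{v>(s-t)_+\}\kappa(s-v)/K(s)$.

By (5), this derivative and $D^-f$ itself have supremum and variation at most $L$ as functions of $s\in[-2T,0]$. So on $u<r\le J$, $s\ge-2T$, the function $Df$ is an integral of indicators of rectangles against a signed measure of total variation at most $L$. By (12), replacing $M$ by $B$ on this set costs at most $L$.

The measure $M$ puts no mass on $r>u$, $s<-2T$. The omitted parts of $B(1_{\{r>u\}}Df)$ have variance at most $J\Psi(-2T)+J^{-\alpha/2}\le1$. This proves (15).

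In case (a), at most $2j_0$ points are not yet fully visible at the start of step $j_0$. Each contributes $O(L)$ to $N(f)-\Gamma_{j_0}$. Moreover $Df$ is bounded and $\Lambda(f_{l,t})=l\Psi(t)$. Therefore

$$N(f_{l,t})=l\Psi(t)+W(f_{l,t})+O(L).\tag{17}$$

In case (b), with $(\xi,\eta)=(x_{l+1},y_{l+1})$,

$$\Gamma_l=\sum_{\text{right points}}\frac{K(\log(w/x_i))}{K(\log(\eta/x_i))}+\sum_{\text{box points}}\frac{V(\xi,w)}{V(\xi,\eta)} .$$

Regard this as a function of $\log w$. At $w=\eta$ it has value $l$ and derivative $\eta\,\nu(\mathbb S)$, and its second derivative is $O(Ll)$. Taylor's formula and (9) give $\Gamma_l-w=l-y_{l+1}+O(L)$.

Since $D1_{\{y\le l\}}$ vanishes for $r<l$, we have

$$W_2(l)-B(1_{\{r>l\}}Df)=B(1_{\{r>l\}}D1_{\{w<y\le l\}}).$$

By (14) this has variance $\Lambda(\bar f^{\,2})$, where $\bar f$ is the conditional probability of $\{w<y\le l\}$ given the part of a point that is visible at $(l,l)$. Now $\Lambda(\bar f)=l-w$, and $\bar f\le L/\sqrt l$ outside $\{y\le l,\ x>le^T\}$, a set of $\Lambda$-measure at most one. So the variance is at most $L$.

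Combining these facts with (15), and using the mirror image, we obtain

$$y_l-l=-W_2(l)+O(L),\qquad x_l-l=-W_1(l)+O(L)\qquad(l\le k^{2+1/\alpha}).\tag{18}$$

For the abscissae one stops half a step later, which costs $O(L)$. For $l<j_0$ the relations are trivial.

### A.5.

Let $l\le k$ and $t\in\mathcal T$, $t\le0$. Let $S(l,t)$ be the number of points whose ranks $(i,j)$ satisfy $j\le l$ and $j<ie^t$. This is the number of steps $j\le l$ whose first mark is below $t$.

Put $n_i=(l+1)\wedge\lceil ie^t\rceil$ and $\hat t_i=\log(y_{n_i}/x_i)$. The point with abscissa $x_i$ would produce such a mark exactly in the steps $j<n_i$. Integrating its rate gives

$$S(l,t)=M^-((0,l]\times(-\infty,t))+A,\qquad A=\sum_i[\log K(\hat t_i)-\log K(s_i)]_+ .$$

The function $f=1_{lC_\theta}-f_{l,t}$ vanishes above the diagonal and satisfies $f^{\rm R}=-f_{l,t}$. It follows that, almost everywhere, $D^+f=0$ and $D^-f$ is the indicator of $(0,l]\times(-\infty,t)$. Thus (12) and (17) yield

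$$S(l,t)=l\Psi(t)+W(lC_\theta)+A-N(f_{l,t})+O(L).\tag{19}$$

We shall deduce that

$$S(l,t)=l\Psi(t)+G^-(l,t)+O(L),\tag{20}$$

where

$$G^-(l,t)=W(lC_\theta)+\varphi(t)\Big\{e^t\int_0^{le^{-t}}\frac{W_1(x)}x\,dx-\int_0^l\frac{W_2(y)}y\,dy\Big\}-\Psi(t)W_2(l).$$

This is trivial for $l\le j_0$, so let $l>j_0$. With $t_i=t\wedge\log(l/x_i)$,

$$A-N(f_{l,t})=\sum_i\int_{t_i}^{\hat t_i}q(v)1\{s_i\le v\}\,dv .$$

Put $\rho_i=l\wedge ie^t$. Terms with $i>le^{2T}$ vanish by (7). Terms with $\rho_i<j_0$ vanish unless the point has ordinate at most $2j_0$, so together they contribute $O(L)$. From now on sums run over the remaining indices.

For these, (5) and (8) give $t_i=\log(\rho_i/i)+O(L/\sqrt i)$ and $K(t_i)+\kappa(t_i)\le C\rho_i/i$. Also

$$\hat t_i-t_i=\Delta_i+O(1/\rho_i)+\epsilon_i,\qquad\Delta_i=\delta'_{n_i}-\delta_i1\{ie^t\le l\}=O(L/\sqrt{\rho_i}).$$

Here $|\epsilon_i|\le L/\sqrt i$, and $\epsilon_i=0$ unless $|i-le^{-t}|\le L\sqrt i$. Thus $\sum|\epsilon_i|\le L$.

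It follows that $A-N(f_{l,t})$ differs from $\sum q(t_i)1\{s_i\le t_i\}\Delta_i$ by at most

$$L+L\sum_i\Big(\rho_i^{-1}1\{s_i\le t_i\}+\rho_i^{-1/2}1\{|s_i-t_i|\le L\rho_i^{-1/2}\}\Big).$$

Given the abscissae, the terms of this sum are independent and bounded, with means at most $L/i$. By Bernstein's inequality the whole expression is $O(L)$.

Next let $\chi_i=q(t_i)1\{s_i\le t_i\}-\kappa(t_i)$. We show that $\sum\chi_i\Delta_i=O(L)$. The two factors are dependent, so we argue pathwise.

Cut the range of $i$ at $le^{-t}$ and at the powers of two, obtaining $O(T)$ blocks. Consider a block inside $[m,2m]$ and put $\rho=\rho_m\le m$. Given the abscissae, the $\chi_i$ are independent, centred and bounded by $L$, with absolute means at most $L\rho/m$. Hence $\sum|\chi_i|\le L\rho$ on the block. For $h\ge m/\rho$ and any run of at most $h$ consecutive indices, Bernstein's inequality and (8) give

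$$\Big|\sum_{\rm run}\chi_i\Big|\le L\sqrt{h\rho/m},\qquad\max_{\rm run}\Delta_i-\min_{\rm run}\Delta_i\le L\sqrt{h/(m\rho)} .$$

Bisect the block repeatedly until the runs have length at most $m/\rho$. At each stage replace $\Delta_i$ by its value at the first index of its run. At the first stage the sum is at most $L\sqrt\rho\cdot L/\sqrt\rho$. Bisecting runs of length about $h$ changes it by at most

$$C\,\frac mh\cdot L\sqrt{h\rho/m}\cdot L\sqrt{h/(m\rho)}=CL^2.$$

At the last stage it differs from $\sum\chi_i\Delta_i$ by at most $L\rho\cdot L/\rho$. There are $O(T)$ stages, so $\sum\chi_i\Delta_i=O(L)$.

We are left with $\sum\kappa(t_i)\Delta_i$. Replacing $t_i$ by $\log(\rho_i/i)$ costs at most $L\sum(\rho_i/i)(i\rho_i)^{-1/2}\le L\sum1/i$. By (6),

$$A-N(f_{l,t})=\varphi(t)e^t\sum_{j_0\le ie^t\le l}\big(\delta'_{\lceil ie^t\rceil}-\delta_i\big)+l\Psi(t)\,\delta'_{l+1}+O(L).$$

By (18), $l\delta'_{l+1}=-W_2(l)+O(L)$ and, for $|x-i|\le1$,

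$$\delta_i=-\frac{W_1(x)}x+O\Big(\frac Li\Big),\qquad\delta'_{\lceil ie^t\rceil}=-\frac{W_2(xe^t)}{xe^t}+O\Big(\frac L{ie^t}\Big).$$

After multiplication by $\varphi(t)e^t$, these errors add up to $O(L)$. So the sum may be replaced by the corresponding integral over $0<x<le^{-t}$, in which the range $xe^t<j_0$ contributes $O(L)$. With (19), this proves (20).

### A.6.

Let $\Pi(l,t)$ be the number of points with ranks $i\wedge j\le l$ and $j\le ie^t$. Let $S^+$ and $G^+$ be the mirror images of $S$ and $G^-$. By (10), each ray $j=ie^t$ with $t\in\mathcal T$ carries at most $L$ points with $i\wedge j\le k$. Up to $O(L)$, therefore, $\Pi(l,t)$ equals $S(l,t)$ for $t\le0$, and $S(l,0)+S^+(l,0)-S^+(l,-t)$ for $0<t\le\infty$.

Substituting $\lambda(x,y)=\varphi(s)/(x\vee y)$ in (3) shows that $G(l,\theta)$ equals $G^-(l,t)$ in the first case and $G^-(l,0)+G^+(l,0)-G^+(l,-t)$ in the second. Terms evaluated at $-\infty$ are zero. Hence

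$$\Pi(l,t)=l\Phi(\theta)+G(l,\theta)+O(L)\qquad(l\le k,\ t\in\mathcal T\cup\{\pm\infty\}).\tag{21}$$

### B.

We return to the sample. Put $\varepsilon=(k/n)^\alpha$. We use the Gaussian bound

$$|W_1(lx)|+|W_2(lx)|\le L\sqrt l\,(x^{1/4}\vee x^{3/4})\qquad(x>0,\ l\le k).\tag{22}$$

Since $W(lC_\theta)$ is a Brownian motion at time $l\Phi(\theta)$, it follows that $|G|\le L\sqrt k\le L^2+k$. So (4) is trivial if $k/n$ is bounded below. We may therefore assume $2k\le c_0n$, for a small constant $c_0$.

Condition 2 shows that $nP(\cdot/n)-\Lambda$ has total variation at most $2C_0u(u/n)^\alpha$ on $\{x\wedge y\le u\}$, for $u\le n$. Couple $N$ with a Poisson process of intensity $nP(\cdot/n)$, letting the two share the points of their common intensity. Then add or delete random points to obtain the sample $n(X_i,Y_i)$, $i\le n$.

At most $L\sqrt n$ points are added or deleted, and each lies in $\{x\wedge y\le u\}$ with probability at most $2u/n$. Note that $Lu/\sqrt n\le L^2+u^2/n$. By Bernstein's inequality for dyadic $u$, the two configurations differ in at most

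$$d(u)=L+Cu(u/n)^\alpha$$

points of $\{x\wedge y\le u\}$, for all $u\le n\wedge e^{3T}$. Choose $c_0$ and a power $L'$ of $\log k$ so that $d(2u)\le u/4$ for $L'\le u\le2c_0n$.

Only points with $x\wedge y\le2k$ can be counted by $\Pi(l,t)$ or $l\hat\Phi_l(\theta)$. Among them, discard those not common to both configurations. Also discard a point $(x,y)$, with ranks $(i,j)$ in $N$, if

$$i\wedge j\le L',\qquad|i-l|\wedge|j-l|\le d(2k),\qquad\text{or}\qquad x\vee y>c_0n .$$

By Condition 1, the expected number of the last kind is at most $Ck\varepsilon$. So $O(L+k\varepsilon)$ points are discarded.

Let a remaining point have ranks $(i',j')$ in the sample. Then $i'\wedge j'\le l$ if and only if $i\wedge j\le l$. Moreover $|i'-i|\le d(2i)$ and $|j'-j|\le d(2j)$, whence

$$|\log(j'/i')-\log(j/i)|\le\min\Big\{1,\ \frac L{i\wedge j}+C\Big(\frac{i\vee j}n\Big)^\alpha\Big\}.$$

Suppose that just one of the two statistics counts this point. Then $t$ is finite and $i\vee j\le ke^{|t|+1}$. So $\log(j/i)$ lies within $\min\{1,L/(i\wedge j)+C\varepsilon e^{\alpha|t|}\}$ of $t$. The integral of $\varphi$ over this interval is at most $L/(i\wedge j)+C\varepsilon$. Up to sign, $\log(j/i)$ is a mark of step $i\wedge j$. By (10), there are $O(L+k\varepsilon)$ such points.

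Together with (21), this proves the bound in (4) for $t\in\mathcal T\cup\{\pm\infty\}$.

Between consecutive points of this grid, $l\Psi$ increases by at most $C$, so $W(lC_\theta)$ oscillates by at most $L$. By (22) and Condition 1, the other terms of $G^-(l,t)$ are bounded by $L\sqrt l\,e^{-\alpha|t|}$ and have $t$-derivative $O(L\sqrt l)$. The same holds for $G^+$. Hence $G(l,\cdot)$ oscillates by at most $L$ between grid points. Since $\hat\Phi_l$ is nondecreasing, the bound extends to all $\theta$. □

## 4 An application

Assume Conditions 1 and 2. We apply Theorem 1 to two ways of comparing the data with a given spectral measure.

The first is the Kolmogorov–Smirnov test. Let $Q(x)=\mathrm P\{\sup_\theta|G(1,\theta)|\le x\}$. For every $x_0>0$,

$$\sup_{x\ge x_0}\Big|\mathrm P\big\{\sqrt k\sup_\theta|\hat\Phi_k(\theta)-\Phi(\theta)|\le x\big\}-Q(x)\Big|=O(a_{n,k}).$$

Indeed, $Q$ is positive on $(0,\infty)$, and it is log-concave because Gaussian measures are log-concave (Borell (1974)). It is therefore Lipschitz on $[x_0/2,\infty)$, and the claim follows from (4). For the Cauchy distribution of Section 2 and $k=\lfloor\sqrt n\rfloor$, the level of the test is thus correct to order $n^{-1/4}(\log n)^c$.

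The second is a histogram of the angles. Fix $\theta\in(0,\pi/2)$ and let $h\downarrow0$ with $a_{n,k}=o(\sqrt h)$. Then

$$\sqrt{k/h}\,\big\{\hat\Phi_k(\theta+h)-\hat\Phi_k(\theta)-\Phi(\theta+h)+\Phi(\theta)\big\}\xrightarrow{d}\mathcal N(0,\Phi'(\theta)).$$

To see this, use (4) to replace $\sqrt k(\hat\Phi_k-\Phi)$ by a copy of $G(1,\cdot)$. The increment of $W(C_\theta)$ is normal with variance $h\Phi'(\theta)+o(h)$. The other terms of (3) are locally Lipschitz in $\theta$ and contribute $O_P(h)$.

For $k=O(n^{\alpha/(1+\alpha)})$ the requirement on $h$ is only $kh/(\log k)^{2c}\to\infty$. A coupling error of order $k^{-1/4}$ would give this conclusion only when $kh/\sqrt k\to\infty$.
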